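# Near-optimal information design in Bayesian routing games with large independent uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how close private route recommendations can bring selfish traffic to the system optimum. We first assume that free-flow times are independent, that delay functions have bounded slopes, and that the uncertainty in comparing two routes is at least $K\ge2$ times the relevant congestion. We prove that the loss is then at most $10T/K$ on every network, where $T$ bounds the congestion delay along a path. The order $1/K$ is tight on a network with six links, and no vanishing bound holds for public signals or for correlated free-flow times. We then consider bounded-degree networks whose links have short bypasses with bounded overlap, such as two-way grids. Here the delays are polynomials of bounded degree with non-negative coefficients. Up to bounded scale factors, the free-flow times are i.i.d. with a fixed law that is atomless, integrable, unbounded, and bounded away from zero. If the marginal-cost tolls at the optimum are at most $\gamma$, recommending the optimum gives a price of anarchy of $1+o(\gamma)$ as $\gamma\to0$, uniformly in the network and the demand. The best public signal can give $1+\Omega(\gamma)$.

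**Keywords:** Information design, Bayesian routing games, price of anarchy.

## I. Introduction

Drivers ignore the delay that they impose on others, so user equilibria are in general inefficient. Marginal-cost tolls remove this inefficiency. When travel times are random, a planner who observes them can instead send private route recommendations, which users follow only if it is in their interest. A basic question is how much of the work of tolls can be done in this way.

Private signals are shown to outperform public ones in [3], [4], and their computation is studied in [5]. Optimal public signals are analyzed in [6]. Cianfanelli, Ambrogio and Como [1] consider two parallel links with affine delays. Under a support assumption, they characterize when private signals induce the optimum, and they observe that a larger variance makes this easier. They ask what happens on general networks and with non-linear delays, and how large the loss is when the optimum is out of reach. In [2] the characterization is extended to networks with an injective link-path incidence matrix, for affine delays and an optimum that uses every path in every state.

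In this paper we ask whether the benefit of uncertainty found in [1] is a general law. The obstacle is that on a general network a recommendation can reveal that *another* route is good. We show that this can prevent exact optimality however large the uncertainty is (Theorem 2). We then give two ways of controlling the effect. Both allow non-linear delays and many origin-destination pairs, and neither restricts the support of the optimal flow.

Theorem 1 covers every topology, assuming independent free-flow times and bounded slopes. It bounds the loss by $10T/K$, where $K\ge2$ measures uncertainty relative to congestion and involves only two routes at a time. Theorem 2 shows that this order is tight, and that both privacy and independence are needed. Theorem 3 covers lightly congested grid-like networks with polynomial delays and suitable i.i.d. noise. There it is enough to recommend the optimum, and the noise required per link does not grow with the length of the trips.

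Several ingredients come from other areas. Rematching outcomes while preserving their distribution is used in mechanism design [7]. Hiding unattractive recommendations among attractive ones, and using correlation inequalities for independent priors, are ideas from incentivized exploration [8], [9]. Step 2 of the Appendix is a modification argument of the kind used in first-passage percolation [10], [11].

Section II presents the model, Section III contains the results, and Section IV concludes.

### A. Notation

Paths are identified with their sets of links. For a vector $v$ indexed by links and a set $S$ of links, $v(S)=\sum_{e\in S}v_e$. We write $x^+=\max\{x,0\}$, and $\mathbf 1_S$ for the indicator of $S$.

We use the Harris inequality [12] in the following form. Let $F,G\ge0$ be integrable functions of independent real random variables. If in each variable they are monotone in the same direction, then $\mathbb E[FG]\ge\mathbb E[F]\,\mathbb E[G]$. If in each variable they are monotone in opposite directions, the inequality is reversed.

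## II. Model and problem formulation

### A. Model

The network is a finite directed multigraph $\mathcal G=(\mathcal N,\mathcal E)$. Each origin-destination pair $w$ has demand $\lambda_w>0$, with $\sum_w\lambda_w=1$. Its set $\mathcal P_w$ of simple paths is non-empty. Let $\mathcal P=\bigcup_w\mathcal P_w$, and write $p\sim q$ if $p$ and $q$ serve the same pair. The set of path flows is
$$\mathcal Z=\Big\{z\in\mathbb R_+^{\mathcal P}:\sum_{p\in\mathcal P_w}z_p=\lambda_w\ \ \forall w\Big\}.$$
A path flow $z$ induces the link flow $Az=\sum_pz_p\mathbf 1_p$.

Link $e$ has a delay function $\tau_e:[0,1]\to\mathbb R_+$ that depends measurably on a random state $\theta$, which we omit from the notation. We assume that $\tau_e$ is non-decreasing and continuously differentiable in the flow, and that $\mathbb E[\tau_e(1)]<\infty$. The *free-flow time* is $b_e=\tau_e(0)$. For a state-dependent link flow $f$, the path costs and the system cost are
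$$c_p(f)=\sum_{e\in p}\tau_e(f_e),\qquad C(f)=\mathbb E[\tau(f)\cdot f].$$
Let $d_w=\min_{p\in\mathcal P_w}b(p)$. Then $D=\sum_w\lambda_w\mathbb E[d_w]$ is the optimal cost in the absence of congestion.

Fix a measurable path flow $z^*$ that minimizes the total travel time in every state. Let $f^*=Az^*$ and $C^*=C(f^*)$. The *marginal-cost tolls* are $t_e=f_e^*\tau_e'(f_e^*)$. They are never charged, and serve only to measure the externality. First-order optimality gives, in every state,
$$z_p^*>0\ \Longrightarrow\ c_p(f^*)+t(p)\le c_q(f^*)+t(q)\quad\forall q\sim p.\tag{1}$$

### B. Problem formulation

A *policy* is a measurable map $\pi$ from states to $\mathcal Z$, where $\pi_p$ is the mass of users privately advised to take $p$. A *response* is a stochastic matrix $y$, with $y_{pq}=0$ unless $p\sim q$. The entry $y_{pq}$ is the fraction of those users who take $q$. The resulting flow $g=Ay^\top\pi$ is a *Bayesian user equilibrium* if
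$$y_{pq}>0\ \Longrightarrow\ \mathbb E[\pi_p(c_q(g)-c_r(g))]\le0\quad\forall r\sim p.\tag{2}$$
The policy is *obedient* if the identity response satisfies (2).

As in [1], [2], every policy has an equilibrium, because any minimizer over $y$ of $\mathbb E\sum_e\int_0^{g_e}\tau_e$ satisfies (2). Multiplying (2) by $y_{pq}$ and summing over $p$ shows that $y^\top\pi$ is an obedient policy with the same flow $g$.

**Definition 1 (Price of anarchy).** Let $C^{\rm pr}$ be the infimum of the cost over obedient policies, or equivalently over all equilibria of all policies. Then $PoA=C^{\rm pr}/C^*$.

Under a *public signal*, all users observe the same message and play a Wardrop equilibrium for the conditional expected delays. We let $C^{\rm pub}$ be the infimum of the resulting cost.

**Lemma 1.** Let $\pi$ be a policy, $f=A\pi$ and $\omega=\mathbb E[\pi]$. Let $g$ be an equilibrium with response $y$. Then
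$$\mathbb E[\tau(g)\cdot(g-f)]\le0,\tag{3}$$
$$C(g)-C(f)\le\mathbb E[(\tau(g)-\tau(f))\cdot f],\tag{4}$$
$$\mathbb E[(g_e-f_e)^+]\le\sum_{p,q:\ e\in q\setminus p}\omega_py_{pq}.\tag{5}$$

*Proof.* We have $g-f=\sum_{p,q}\pi_py_{pq}(\mathbf 1_q-\mathbf 1_p)$. This gives (5). Together with (2) for $r=p$, it gives (3). Inequality (4) is a rearrangement of (3). ∎

## III. Information design on general networks

Section III-A proves a bound for every topology, and Section III-B shows its limits. Section III-C treats networks with local alternatives.

### A. Arbitrary topology and independent prior

Suppose that there are constants $a_e$ such that $\tau_e'\le a_e$ on $[0,1]$ in every state. Then $T=\max_pa(p)$ bounds the congestion delay on every path. The congestion terms $\tau_e-b_e$ may be random and may depend on $b$.

**Definition 2.** Such a game is *$K$-uncertain* if
$$\mathbb E\big[(b(q)-b(p))^+\big]\ge K\,a(q\setminus p)\tag{6}$$
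for all $p\sim q$ with $\mathbb E[z_p^*]>0$.

The left side of (6) is what a driver on $q$ would gain, on an empty network, by switching to $p$ whenever $p$ is faster.

We need a policy that recommends each path as often as $z^*$ does, but whose recommendations are never good news about other links. The next lemma obtains it from entropic optimal transport between states and paths.

**Lemma 2.** For every policy $z$ and every $\epsilon>0$ there is a policy $\zeta$, depending on $b$ only, such that:

1. $\mathbb E[\zeta]=\mathbb E[z]$;
2. $\mathbb E[b\cdot A\zeta]\le\mathbb E[b\cdot Az]+\epsilon$;
3. $\zeta_p$ is non-increasing in $b_e$ for $e\in p$, and non-decreasing in $b_e$ for $e\notin p$.

*Proof.* We treat each origin-destination pair separately and normalize its demand to one. Let $\omega=\mathbb E[z]$. Set $\zeta_p=0$ when $\omega_p=0$, and discard these paths. For $\beta>0$ consider
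$$\Psi(\psi)=\mathbb E\Big[\log\sum_pe^{\psi_p-\beta b(p)}\Big]-\sum_p\omega_p\psi_p .$$
This function is differentiable, and is unchanged when a constant is added to all the $\psi_p$. On the set $\max_p\psi_p=0$ it is at least $-\beta\,\mathbb E[\max_pb(p)]-\sum_p\omega_p\psi_p$, which tends to infinity with $\|\psi\|$. Hence $\Psi$ has a minimizer $\psi$. Define
$$\zeta_p=\frac{e^{\psi_p-\beta b(p)}}{\sum_re^{\psi_r-\beta b(r)}} .$$
Property 1 is the equation $\nabla\Psi(\psi)=0$. Property 3 holds because $\zeta_p$ increases with each difference $b(r)-b(p)$. Finally,
$$\sum_pz_p(\psi_p-\beta b(p))\le\log\sum_pe^{\psi_p-\beta b(p)}=\sum_p\zeta_p(\psi_p-\beta b(p))-\sum_p\zeta_p\log\zeta_p .$$
On taking expectations, the terms in $\psi$ cancel by property 1. Thus $\mathbb E[b\cdot A\zeta]\le\mathbb E[b\cdot Az]+\beta^{-1}\log|\mathcal P|$, and we take $\beta$ large. ∎

**Theorem 1.** Consider a $K$-uncertain game on any network, with $K\ge2$ and independent free-flow times. Then
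$$C^{\rm pr}\le C^*+\frac{10\,T}{K}.$$

*Proof.* Apply Lemma 2 to $z^*$. Set $\eta=2/K$ and
$$\pi=(1-\eta)z^*+\eta\zeta,\qquad f=A\pi .$$
The policies $z^*$, $\zeta$ and $\pi$ have the same mean $\omega$. Let $g$ be an equilibrium of $\pi$ with response $y$, and measure the deviations by
$$\Gamma=\sum_{p,q}\omega_py_{pq}\,a(q\setminus p).$$

We first bound the cost in terms of $\Gamma$. The function $x\mapsto x(\tau_e(x)-b_e)$ has derivative in $[0,2a_e]$. Moreover, $f\le f^*+\eta A\zeta$ and $a\cdot A\zeta\le T$. With property 2, this gives $C(f)\le C^*+\eta\epsilon+2\eta T$. By (4), (5) and $f_e\le1$, we have $C(g)\le C(f)+\Gamma$. Hence
$$C(g)\le C^*+\eta(2T+\epsilon)+\Gamma.\tag{7}$$

We now bound $\Gamma$. By (3) and the monotonicity of the delays,
$$0\ge\mathbb E[\tau(f)\cdot(g-f)]=\sum_{p,q}y_{pq}\,\mathbb E[\pi_p(c_q(f)-c_p(f))].\tag{8}$$
We estimate the contributions of $z^*$ and $\zeta$ separately.

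If $z_p^*>0$, then (1) and $0\le t_e\le a_e$ give $c_q(f^*)-c_p(f^*)\ge-a(q\setminus p)$. Since $|f_e-f_e^*|\le\eta$ on every link,
$$\sum_{p,q}y_{pq}\,\mathbb E[z_p^*(c_q(f)-c_p(f))]\ge-(1+\eta)\Gamma-\eta T.\tag{9}$$

For $p,q\in\mathcal P_w$ we have, in every state,
$$c_q(f)-c_p(f)\ge b(q)-b(p)-T\ge(b(q)-b(p))^+-(b(p)-d_w)-T .$$
By property 3, the functions $\zeta_p$ and $(b(q)-b(p))^+$ are monotone in the same direction in every $b_e$. The Harris inequality and (6) yield
$$\mathbb E[\zeta_p(b(q)-b(p))^+]\ge\omega_pK\,a(q\setminus p).$$
Routing everybody on free-flow shortest paths shows that $C^*\le D+T$. Since $\mathbb E[b\cdot f^*]\le C^*$, property 2 gives $\mathbb E[b\cdot A\zeta]-D\le T+\epsilon$. Therefore
$$\sum_{p,q}y_{pq}\,\mathbb E[\zeta_p(c_q(f)-c_p(f))]\ge K\Gamma-2T-\epsilon.\tag{10}$$

Substituting (9) and (10) into (8), we obtain $(\eta K-1)\Gamma\le\eta(3T+\epsilon)$. As $\eta K=2$, inequality (7) becomes $C(g)\le C^*+\eta(5T+2\epsilon)$. Letting $\epsilon\to0$ concludes the proof. ∎

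**Remark 1.** The index $K$ is related to the variance that appears in [1]. Suppose that all paths have $n$ links, that $a_e=a$ for every $e$, and that the $b_e$ are i.i.d. uniform with variance $\sigma^2$. Let $X=b(q)-b(p)$ and $j=|q\setminus p|\ge1$. Then $X$ is centered and $\mathbb E[X^4]\le3\,\mathbb E[X^2]^2$. By Hölder's inequality,
$$\mathbb E[X^+]\ge\frac{\mathbb E[X^2]^{3/2}}{2\,\mathbb E[X^4]^{1/2}}\ge\sigma\sqrt{j/6}.$$
So (6) holds with $K=\sigma\sqrt n/(\sqrt6\,T)$. Up to a constant, this is the standard deviation of the free-flow time of a path divided by its largest congestion delay.

**Remark 2.** On parallel links there is an exact threshold. In the setting of Theorem 1, let $\tau_e=b_e+h_e(f_e)$, with $h_e$ deterministic, strictly increasing and convex. If $f_p^*>0$, then (1) and convexity give $c_q-c_p\ge h_p-a_q$ at the optimum. Also $c_q-c_p\ge b_q-b_p-h_p$. Hence $c_q-c_p\ge\frac12(b_q-b_p)^+-a_q$. The flow $f_p^*$ is non-increasing in $b_p$ and non-decreasing in the other free-flow times. The Harris inequality then shows that $f^*$ is obedient, so $PoA=1$.

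### B. Tightness of the bound

The next result shows that no such threshold exists on general networks. It also shows that without privacy or independence the inefficiency can approach $4/3$, the worst case for affine delays under full information [13].

**Theorem 2.** There is an absolute constant $c>0$ with the following property. For every $K\ge2$ and $\delta>0$, each of the following holds in some $K$-uncertain game with one origin-destination pair and affine delays.

1. The network has six links, the $b_e$ are independent, $T=2$, $C^*\le3$, and $C^{\rm pr}\ge C^*+c/K$.
2. The $b_e$ are independent, $T=1$, $C^*\ge3/4$, and $C^{\rm pub}/C^*\ge4/3-\delta$.
3. The $b_e$ are correlated, $T=1$, $C^*=3/8$, and $PoA\ge4/3-\delta$.

*Proof.* 1) Take an origin $o$, a destination $o'$, and two more nodes $u,v$. The links are as follows.

| link | 0 | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|---|
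| ends | $(o,o')$ | $(o,u)$ | $(u,o')$ | $(o,v)$ | $(v,o')$ | $(u,v)$ |
| delay | $f_0+M\chi_0$ | $1+f_1+H\chi_1$ | $1/2$ | $3/2$ | $f_4+H\chi_4$ | $0$ |

Here $\chi_0,\chi_1,\chi_4$ are independent Bernoulli variables with means $1/2,\epsilon,\epsilon$, and
$$M=4K+2,\qquad\epsilon=\frac1{400M},\qquad H=M+\frac{4K}\epsilon .$$
The paths are $q=\{0\}$, $p=\{1,5,4\}$, and the outer paths $\{1,2\}$ and $\{3,4\}$.

We check (6). When the alternative path is $\{0\}$, the event $\chi=(1,0,0)$ contributes at least $(M-3/2)/4\ge K$. Suppose instead that the alternative contains a link in $\{1,4\}$ that the recommended path lacks. The event that exactly this one of the two links has $\chi_e=1$ contributes at least $\epsilon(H-M)/2=2K$. In all other cases the right side of (6) is zero.

For a state and a path flow $z$, let $X\ge0$ be the excess of the total travel time over its minimum. Let $O=z_p(c_q-c_p)$. In every state $O\le Mz_p$.

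If $\chi=(0,0,0)$, the optimum is $z_q=5/6$, $z_p=1/6$. Indeed, the marginal costs are then $5/3$ on $p$ and $q$, and $11/6$ on the outer paths. The optimum is unique, because the cost is strictly convex in $(f_0,f_1,f_4)$ and these flows determine $z$. At the optimum $O=-1/12$. By compactness, there is an absolute constant $c_0>0$ such that $O\le-1/24+c_0X$ for every $z$.

If $\chi=(1,0,0)$, the optimum splits the demand equally between the outer paths. Their marginal cost is $5/2$, while those of $p$ and $q$ are $3$ and $M$. Convexity gives $X\ge z_p/2$, so $O\le2MX$.

The first of these two states has probability at least $1/4$. The remaining states have total probability at most $2\epsilon$. Every obedient policy therefore satisfies
$$0\le\mathbb E[O]\le-\frac1{96}+(c_0+2M)\,\mathbb E[X]+\frac1{200}.$$
Hence $\mathbb E[X]\ge c/K$. Finally, $C^*\le2+2\epsilon(M+1)\le3$.

2) Take two parallel links with delays $f_1+H\chi$ and $1$, where $\chi$ is Bernoulli with mean $\epsilon$ and $H=1+K/\epsilon$. Then (6) holds and $C^*=(3+\epsilon)/4$. After any public message, either link 2 is used or link 1 carries all the demand. In both cases the equilibrium cost is at least $1$. We take $\epsilon$ small.

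3) Take three parallel links with delays $f_1+b_1$, $b_2$ and $b_3$. Let $b$ equal $(0,1,2)$ or $(H^2+H,H^2,0)$ with equal probability, where $H\ge2K$. Then (6) holds and $C^*=3/8$.

Let $z$ and $\bar z$ be the flows of an obedient policy in the two states. Users advised to take link 2 must not prefer link 1, so
$$z_2^2\le z_2(1-z_1)\le(H+1)\bar z_2 .$$
The cost in the first state is $z_1^2+2(1-z_1)-z_2\ge1-z_2$. In the second state it is at least $H^2\bar z_2$. The expected cost is thus at least
$$\frac12\Big(1-z_2+\frac{H^2z_2^2}{H+1}\Big)\ge\frac12-\frac{H+1}{8H^2},$$
and we take $H$ large. ∎

### C. Meshed networks and light congestion

Theorem 1 compares uncertainty with the largest congestion that any flow could cause. Moreover, the noise per link required in Remark 1 grows with the length of the trips. We now remove both restrictions for networks that offer local alternatives.

**Definition 3.** Let $\Delta\ge4$. A network is *$\Delta$-meshed* if the following hold:

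- Every node has at most $\Delta$ outgoing links.
- Every link $e$ is assigned a *bypass* $B_e$, which is a path of at most $\Delta$ links from the tail of $e$ to its head that avoids $e$.
- Every link lies on at most $\Delta$ bypasses.

For example, a two-way rectangular grid with at least two rows and two columns is $6$-meshed.

Fix an integer $k\ge1$ and an atomless law $\nu$ on $[1,\infty)$ with finite mean and unbounded support. Let $\mathfrak M(\nu,\Delta,k)$ be the class of games on $\Delta$-meshed networks in which:

- $b_e=\ell_e\xi_e$, where the $\ell_e\in[1,\Delta]$ are deterministic and the $\xi_e$ are i.i.d. with law $\nu$;
- each $\tau_e$ is a polynomial of degree at most $k$ with non-negative, possibly random, coefficients.

For a policy $\pi$, a response $y$ and a level $\gamma\ge0$, define
$$N=\sum_{p,q}\mathbb E[\pi_p]\,y_{pq}\,|q\setminus p|,\qquad R_\gamma=\mathbb E\Big[\sum_{e:\,t_e>\gamma}f_e^*t_e\Big].$$
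Thus $N$ is the mean number of links driven off the recommended route. The quantity $R_\gamma$ is the revenue that marginal-cost tolls would raise on the links where they exceed $\gamma$.

The key fact is that a user who is told one nearly shortest path cannot use it to find another one with many new links.

**Lemma 3.** For every $\delta>0$ there is $L=L(\delta,\nu,\Delta)$ with the following property. In every game of $\mathfrak M(\nu,\Delta,k)$, for every policy $\pi$ and every response $y$, the flows $f=A\pi$ and $g=Ay^\top\pi$ satisfy
$$N\le\delta D+L\big(\mathbb E[b\cdot f]-D\big)+L\big(\mathbb E[b\cdot g]-D\big).$$

*Proof.* See the Appendix. ∎

**Theorem 3.** For every $\delta>0$ there is $\epsilon=\epsilon(\delta,\nu,\Delta,k)>0$ with the following property. Consider a game of $\mathfrak M(\nu,\Delta,k)$ with $C^*\le(1+\epsilon)D$, and the policy $\pi=z^*$. Then every equilibrium $g$ satisfies $N\le\delta D$ and
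$$C(g)-C^*\le2^k\,(2\delta\gamma D+R_\gamma)\qquad\forall\gamma\ge0 .$$

*Proof.* Let $u=g-f^*$, $J_e=(\tau_e(g_e)-\tau_e(f_e^*))u_e\ge0$ and $V=\mathbb E[t\cdot u^+]$. By (1), $(\tau(f^*)+t)\cdot u\ge0$. Together with (3), this gives
$$\mathbb E\sum_eJ_e\le-\mathbb E[\tau(f^*)\cdot u]\le V .$$
If $u_e>0$, convexity gives $J_e\ge\tau_e'(f_e^*)u_e^2$, and so $t_eu_e\le\frac12(f_e^*t_e+J_e)$. We use this bound on the links with $t_e>\gamma$, and (5) on the others. We obtain $V\le\gamma N+\frac12R_\gamma+\frac12V$, that is, $V\le2\gamma N+R_\gamma$.

Next consider $(\tau_e(g_e)-\tau_e(f_e^*))f_e^*$. It is non-positive if $u_e\le0$, and at most $J_e$ if $u_e>f_e^*$. If $0<u_e\le f_e^*$, it is at most $2^{k-1}t_eu_e$, because $\tau_e'(g_e)\le2^{k-1}\tau_e'(f_e^*)$. By (4),
$$C(g)-C^*\le(2^{k-1}+1)V\le2^k(2\gamma N+R_\gamma).\tag{11}$$

It remains to bound $N$. Since $t_e\le k(\tau_e(f_e^*)-b_e)$, we have $R_0\le k(C^*-D)\le k\epsilon D$. Inequality (11) with $\gamma=0$ then gives
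$$\mathbb E[b\cdot g]-D\le C(g)-D\le(1+k2^k)\epsilon D .$$
Also $\mathbb E[b\cdot f^*]-D\le\epsilon D$. Lemma 3, applied with $\delta/2$, yields $N\le\big(\delta/2+L(2+k2^k)\epsilon\big)D$. This is at most $\delta D$ for small $\epsilon$, and (11) concludes the proof. ∎

**Corollary 1.** Let $\mu=\mathbb E[\min\{\xi_1,\xi_2\}]$ for independent $\xi_1,\xi_2$ with law $\nu$. Over the games of $\mathfrak M(\nu,\Delta,k)$ in which $t_e\le\gamma$ almost surely for every $e$,
$$\sup\frac{C^{\rm pr}}{C^*}=1+o(\gamma)\ \text{ as }\gamma\to0,\qquad\sup\frac{C^{\rm pub}}{C^*}\ge1+\frac{\gamma}{16\mu+7\gamma}.$$
The first bound is achieved by recommending $z^*$.

*Proof.* Convexity gives $\tau_e(f_e^*)-b_e\le t_e\le\gamma$. Apply (1) with $q$ a free-flow shortest path, which has at most $d_w$ links. This shows that $C^*\le(1+2\gamma)D$. Since $R_\gamma=0$ and $D\le C^*$, Theorem 3 gives $C(g)/C^*\le1+2^{k+1}\delta\gamma$ whenever $2\gamma\le\epsilon$. As $\delta$ is arbitrary, the first claim follows.

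For the second claim, join one origin to one destination by two otherwise disjoint corridors, with $n$ and $\lceil n(1+\gamma/(2\mu))\rceil$ stages. Each stage consists of two parallel links with $\ell_e=1$, so the network is $4$-meshed. The delays are $b_e+\gamma f_e$ in the first corridor and $b_e$ in the second. Let $Y_1,Y_2$ be the free-flow distances along the corridors.

Fix a public message. If the second corridor is used, the equilibrium cost is at least the conditional mean of $Y_2$. Otherwise it is at least the conditional mean of $Y_1+\gamma n/2$. By the law of large numbers in $L^1$,
$$C^{\rm pub}\ge\mathbb E[\min\{Y_2,\ Y_1+\gamma n/2\}]=n(\mu+\gamma/2)+o(n).$$
Now send $1/4$ of the demand along the free-flow shortest path of the first corridor, and the rest along that of the second. This shows that $C^*\le n(\mu+7\gamma/16)+O(1)$. We let $n\to\infty$. ∎

## IV. Conclusion

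In $K$-uncertain games with independent free-flow times, private recommendations approach the system optimum on every network, and the worst-case loss has order $T/K$. In the meshed class of Section III-C they match tolls to first order in the toll level, uniformly in the size of the network. Public signals have neither guarantee.

Two questions remain open. The policy of Theorem 1 has one parameter per path, and we do not know whether a comparable policy can be sampled in polynomial time. Our proof of Theorem 3 requires a very small $\epsilon$, and the true order of the term $o(\gamma)$ in Corollary 1 is unknown.

## Appendix

### Proof of Lemma 3

Every term of the inequality is a demand-weighted sum over origin-destination pairs. We may therefore consider one pair with unit demand, and write $d=d_w$.

For parameters $x\ge1$ and $\beta>0$, define
$$X_e=(\xi_e-x)^+,\qquad h=\mathbb E[X_e]>0,\qquad\hat b_e=\ell_e\min\{\xi_e,x\},\qquad\hat d=\min_p\hat b(p),$$
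$$S=\log\sum_pe^{-\beta(b(p)-d)}\ge0,\qquad\rho_p=e^{-\beta(b(p)-d)-S}.$$
The probability $\rho_p$ is non-increasing in $b_e$ for $e\in p$ and non-decreasing for $e\notin p$. Step 1 compares $\pi$ with $\rho$, and Steps 2 and 3 bound the two error terms.

**Step 1: comparison.** Choose $s>0$ so small that $\Lambda:=-\log\mathbb E[e^{-sX_e}]\ge sh/2$. Put $U_e=\Lambda-sX_e$. The variables $e^{U_e}$ are independent, have mean one, and are non-increasing in $\xi_e$. By the Harris inequality, $\mathbb E[\rho_pe^{U(q\setminus p)}]\le\mathbb E[\rho_p]$. Hence
$$W=\sum_{p,q}\rho_py_{pq}e^{U(q\setminus p)}$$
satisfies $\mathbb E[W]\le1$, and so $\mathbb E[\log W]\le0$.

Fix $p$ and keep only its terms in $W$. Jensen's inequality gives
$$\log W\ge\log\rho_p+\sum_qy_{pq}U(q\setminus p).$$
We multiply by $\pi_p$, sum over $p$, and take expectations:
$$\Lambda N\le s\,\mathbb E[X\cdot g]+\beta\big(\mathbb E[b\cdot f]-D\big)+\mathbb E[S].$$
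Since $X\cdot g\le(b-\hat b)\cdot g\le b\cdot g-\hat d$, it follows that
$$N\le\frac2h\big(\mathbb E[b\cdot g]-D\big)+\frac\beta\Lambda\big(\mathbb E[b\cdot f]-D\big)+\frac2h\,\mathbb E[d-\hat d]+\frac{\mathbb E[S]}\Lambda.\tag{12}$$

**Step 2: informed users avoid long delays.** Let $\alpha=\mathbb P(\xi_e\ge x/\Delta^2)$. We show that
$$\mathbb E[d-\hat d]\le3\Delta^2\alpha hD.\tag{13}$$
Fix an ordering of the paths, and let $\hat p$ be the first $\hat b$-shortest path. Let $\hat p_j$ be the first $\hat b$-shortest path among those that avoid link $j$, or the empty set if there is none. Lowering the weight of a link on one of these selected paths does not change that selection.

Let $\mathbb P_e$ be the law obtained by fixing $\xi_e=x$. We have $d-\hat d\le\Delta X(\hat p)$, and $\hat p$ depends on $\xi_e$ only through $\min\{\xi_e,x\}$. Therefore
$$\mathbb E[d-\hat d]\le\Delta h\sum_e\mathbb P_e(e\in\hat p).$$

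Under $\mathbb P_e$, the event $e\in\hat p$ forces $\hat b(B_e)\ge x$. Otherwise the bypass would give a shorter walk, and hence a shorter path. Thus some $j\in B_e$ has $\xi_j\ge x/\Delta^2$.

For each $j\in B_e$, the event $\{e\in\hat p\}$ is contained in $\{e,j\in\hat p\}\cup\{e\in\hat p_j\}$. The first of these events is non-increasing in $\xi_j$, and the second does not depend on $\xi_j$. Conditioning on the other variables, we get
$$\mathbb P_e\big(e\in\hat p,\ \xi_j\ge x/\Delta^2\big)\le\alpha\big(\mathbb P_e(e\in\hat p)+\mathbb P_e(e\in\hat p_j)\big).$$
The two events on the right are non-increasing in $\hat b_e$, which takes its largest value under $\mathbb P_e$. We may thus replace $\mathbb P_e$ by $\mathbb P$ there. Moreover, $\hat p_j=\hat p$ unless $j\in\hat p$. By Definition 3,
$$\sum_e\mathbb P_e(e\in\hat p)\le\alpha\sum_e\sum_{j\in B_e}\big(2\,\mathbb P(e\in\hat p)+\mathbb P(j\in\hat p)\big)\le3\alpha\Delta\,\mathbb E|\hat p| .$$
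Since $|\hat p|\le\hat d\le d$, inequality (13) follows.

**Step 3: nearly shortest paths are few.** We show that $\mathbb E[S]/D\to0$ as $\beta\to\infty$, uniformly over the class. Let $\varphi=A\rho$ and $n=\sum_e\varphi_e$. The entropy of $\rho$ is
$$\mathcal H=S+\beta(b\cdot\varphi-d)\ge S .$$

Suppose that numbers $\sigma_e\ge0$ sum to at most one over the links leaving each node. No path is an initial segment of another, so $\sum_p\prod_{e\in p}\sigma_e\le1$. Gibbs' inequality then gives
$$\mathcal H\le\sum_e\varphi_e\log(1/\sigma_e).\tag{14}$$
With $\sigma_e=1/\Delta$ we get $n\le b\cdot\varphi\le d+n\beta^{-1}\log\Delta$. Hence $n\le2d$ for $\beta\ge2\log\Delta$.

Now discard the links that lie on no path. Let $\Phi_e$ be the sum of $\varphi$ over the links with the same tail as $e$, and apply (14) with $\sigma_e=\varphi_e/\Phi_e$. A simple path that leaves this node by another link does not contain $e$. Therefore
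$$1/\sigma_e=1+e^{\beta(b_e-v_e)},$$
where $v_e\in(-\infty,\infty]$ does not depend on $b_e$.

Fix $m>0$, and call $e$ *critical* if $\beta|b_e-v_e|<m$. For a critical link, $\log(1/\sigma_e)\le1+m$. For any other link,
$$\sigma_e\log(1/\sigma_e)\le\min\{\sqrt{\sigma_e},\,1-\sigma_e\}\le e^{-m/2}.$$
Since $\sum_e\Phi_e\le\Delta n$, we obtain
$$S\le\Delta ne^{-m/2}+(1+m)\sum_{e\text{ critical}}\varphi_e.\tag{15}$$

Let $\kappa>0$ be the supremum of the $\nu$-masses of intervals of length $2m/\beta$. Since $\nu$ is atomless, $\kappa\to0$ as $\beta\to\infty$, and we assume $\kappa<1$. Choose $x_0$ with $\mathbb P(\xi_e\le x_0)=\sqrt\kappa$, and call $e$ *low* if $\xi_e\le x_0$.

Condition on all variables other than $\xi_e$. Then $e$ is critical with probability at most $\kappa$. Also, $\varphi_e$ is non-increasing in $\xi_e$. So when $e$ is not low, $\varphi_e$ is at most $\kappa^{-1/2}$ times its conditional mean. Therefore
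$$\mathbb E\sum_{e\text{ critical, not low}}\varphi_e\le\sqrt\kappa\;\mathbb E[n].\tag{16}$$

Let $l(p)$ be the number of low links on $p$, and set $Q=\sum_p(2\Delta)^{-|p|}\kappa^{-l(p)/2}$. Independence gives $\mathbb E[\kappa^{-l(p)/2}]\le2^{|p|}$. Hence $\mathbb E[Q]\le\sum_p\Delta^{-|p|}\le1$, and $\mathbb E[\log Q]\le0$. For every $p$,
$$\tfrac12\,l(p)\log(1/\kappa)\le|p|\log(2\Delta)+\log Q .$$
Averaging with $\rho$ and taking expectations,
$$\mathbb E\sum_{e\text{ low}}\varphi_e\le\frac{2\log(2\Delta)}{\log(1/\kappa)}\,\mathbb E[n].\tag{17}$$
Combining (15)–(17) with $\mathbb E[n]\le2D$ yields
$$\mathbb E[S]\le2D\left[\Delta e^{-m/2}+(1+m)\left(\sqrt\kappa+\frac{2\log(2\Delta)}{\log(1/\kappa)}\right)\right].$$
The bracket becomes arbitrarily small if we first take $m$ large and then $\beta$ large.

**Step 4: choice of the parameters.** Choose $x$ such that $6\Delta^2\alpha\le\delta/2$. This fixes $h$, and then $s$ and $\Lambda$ as in Step 1. By Step 3, choose $\beta$ such that $\mathbb E[S]\le\Lambda\delta D/2$. All these choices depend only on $\delta$, $\nu$ and $\Delta$. Inequalities (12) and (13) give the lemma with $L=\max\{2/h,\ \beta/\Lambda\}$. ∎
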